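# Failure of the heavy-traffic approximation for a layered network with class-dependent routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aveklouris, Vlasiou, Zhang and Zwart proved state-space collapse for two FIFO nodes that share one processor under Limited Processor Sharing. They assume a single bottleneck and Markovian routing between the nodes. We show that the routing assumption cannot be dropped. For every $H$ and every $\varepsilon>0$, we construct a heavy-traffic sequence of two-node networks with six customer classes, Poisson arrivals, a single bottleneck, and exponential service times whose rate depends only on the node. The scaled workload has the usual exponential limit in steady state. Nevertheless, with asymptotic steady-state probability at least $1-\varepsilon$, the bottleneck queue is at least $H$ times as long as the invariant manifold predicts. The queue does not collapse onto any other continuous function of the workload, and it has no diffusion limit in the $J_1$ or $M_1$ topology. The cause is a self-sustained oscillation, which we control by averaging a time-changed fluid model.

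## 1 Introduction

The subject of this paper is a two-layered model of a web server. In the first layer, customers visit two nodes, possibly many times, and each node serves them in order of arrival. In the second layer, the nodes share one processor. The share of a node is proportional to its number of customers, counted only up to a fixed limit. We ask whether the heavy-traffic theory of this model survives when the route of a customer depends on its class.

Aveklouris, Vlasiou, Zhang and Zwart [2], building on [17], treat the case in which a customer's next node depends only on its present node. Under a single-bottleneck assumption, they prove state-space collapse (SSC): the scaled queue lengths are asymptotically a piecewise linear function $\Delta$ of the total workload.

There are good reasons to expect the same for arbitrary routes, provided that the network is of Kelly type, that is, the mean service time depends only on the node. The workload is still that of a single-server queue, and the invariant manifold has the same form. FIFO networks of Kelly type exhibit SSC when each node has its own processor, by the work of Bramson [4, 5], which is the basis for their diffusion limits [20]. With a shared processor and no sharing limits, the Markovian model has a product form for any routing, and SSC holds in steady state.

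Our main result, Theorem 4.1, shows that this expectation fails by an arbitrarily large factor. Given $H$ and $\varepsilon$, we construct a network of Kelly type whose stationary bottleneck queue exceeds the value given by $\Delta$ by a factor $H$, both in mean and with asymptotic probability $1-\varepsilon$. No special initial condition is involved. Theorem 4.2 shows that the same behavior develops from every initial state with workload in a suitable range, including the states on the invariant manifold. The network depends on $H$, as it must, and some of its customers make very many visits. We do not optimize its parameters.

The mechanism is as follows. Some customers must pass through the bottleneck, node 1, many times before they go to node 2. A long queue at node 1 slows them down, but wins no extra capacity, because node 1 is above its limit. Node 2 then drains and releases capacity, the queue at node 1 shrinks, and a surge of customers reaches node 2. To first order, this cycle is an undamped oscillator. We add a small stream of customers who pass through three stages at node 1. They respond to the oscillation with a phase lag that amplifies it.

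The proof has two main steps. First, we construct Lyapunov functions for a five-dimensional ODE that describes the network when time is counted in passes through node 1. Second, we transfer these functions to the stochastic network. This requires an error bound proportional to the distance from equilibrium, which takes into account the order of the customers in the queue. It also requires a proof that random fluctuations push the network off the invariant manifold quickly.

Several failures of heavy-traffic approximations are known in other models. The FIFO examples of Dai and Wang [7] and Whitt [18], like the unstable networks of Bramson [3], use different mean service times within a node. Harrison and Williams [8] use priorities in a closed network. Bramson, D'Auria and Walton [6] study instability of Kelly-type networks under MaxWeight, whereas our networks are stable at every load below one. Oscillating fluid models also arise under flow control [1] and overload control [14]. We know of no earlier counterexample for the layered model.

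The use of three exponential stages to create an oscillation is borrowed from the epidemic model of Hethcote, Stech and van den Driessche [9]. The averaging method is classical [15], and the escape argument is in the spirit of Chetaev's instability theorem and of Pemantle [13].

Section 2 describes the model, the example and its dynamics. Section 3 analyzes the ODE. Section 4 states and proves the main theorems.

## 2 Model

### 2.1 Preliminaries and model description

There are two nodes and finitely many classes, each belonging to one node. We consider a sequence of networks indexed by $n>\theta$, where $\theta>0$ is fixed. Class-$k$ customers arrive from outside as a Poisson process of rate $(1-\theta/n)\lambda_k$. A visit to node $i$ requires an exponential amount of work with rate $\mu_i$. After a visit, a class-$k$ customer becomes a class-$l$ customer with probability $P_{kl}$ and joins the tail of the corresponding queue. With the remaining probability it leaves. The matrix $P$ has spectral radius less than one.

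Let $Q^n_k$ be the number of customers of class $k$, and $Z^n_i$ the number at node $i$. Node $i$ works on its first customer at speed $R_i(Z^n/n)$, where $R(0)=0$ and
$$
R_i(z)=\frac{\min\{z_i,K_i\}}{\min\{z_1,K_1\}+\min\{z_2,K_2\}}.
$$
The *state* consists of the ordered lists of classes at the two nodes, and it evolves as a Markov chain. With one class per node, this is the model of [2] with exponential primitives.

Put $\gamma=(I-P^T)^{-1}\lambda$, and let $\rho_i$ be the sum of $\gamma_k/\mu_i$ over the classes of node $i$. As in [2], we assume critical loading and a single bottleneck:
$$
\rho_1+\rho_2=1,\qquad \rho_1/K_1>\rho_2/K_2 .
$$
Let $\tau_k$ be the mean total remaining work of a class-$k$ customer, and define the workload $W^n=\tau^TQ^n$.

In a fluid equilibrium, node $i$ receives the share $\rho_i$. By FIFO, its classes are present in proportion to the $\gamma_k$. Let $\bar\tau_i$ be the $\gamma$-weighted average of the $\tau_k$ at node $i$. The equilibrium node populations $\Delta_1(w),\Delta_2(w)$ at workload $w$ are therefore determined by
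$$
\bar\tau_1\Delta_1+\bar\tau_2\Delta_2=w,\qquad \Delta_2=\frac{\rho_2}{\rho_1}\min\{\Delta_1,K_1\}. \tag{2.1}
$$
With one class per node, this is the lifting map of [2].

**Lemma 2.1.** *Each network is positive recurrent. In steady state, $W^n/n$ converges in distribution to an exponential random variable with mean $\sigma^2/(2\theta)$, where $\sigma^2>0$ does not depend on $\theta$.*

*Proof.* The processor is work conserving. Hence the actual remaining work $\mathcal W^n$, including future visits, is the workload of an M/G/1 queue with load $1-\theta/n$. In particular, the empty state has finite mean return time.

Let $\sigma^2=\sum_k\lambda_k\mathbb E s_k^2$, where $s_k$ is the total work of a class-$k$ arrival. The Pollaczek–Khinchine formula gives $\mathbb E\mathcal W^n=O(n)$ and the stated limit for $\mathcal W^n/n$; see [12]. Given the state, $\mathcal W^n$ is a sum of independent phase-type variables, with mean $W^n$ and variance at most a constant times $W^n$. Thus $\mathbb E(\mathcal W^n-W^n)^2=O(n)$. ∎

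**Remark 2.2.** If $K_1=K_2=\infty$, the stationary law has the classical product form [11, 16]. A state $\mathbf s$ has weight $\pi(\mathbf s)$ proportional to $\binom{Z_1+Z_2}{Z_1}$, times a factor $(1-\theta/n)\gamma_k/\mu_i$ for each class-$k$ customer at node $i$. Indeed, deleting such a customer gives a state $\mathbf s'$ with $\pi(\mathbf s)\mu_iR_i=(1-\theta/n)\gamma_k\pi(\mathbf s')$, and the traffic equations then give global balance. Given the total population, the class counts are multinomial, so $Z_i^n/n-\Delta_i(W^n/n)\to0$ in probability. Thus the failure proved below needs both the sharing limits and the class-dependent routes.

### 2.2 The example

The network $\mathcal N(\delta,h)$ depends on $\delta\in(0,1/16]$ and a small $h>0$.

| Class $k$ | Node | $\lambda_k$ | After a visit |
|---|---|---|---|
| 0 | 1 | $\alpha:=h^{-7/2}$ | leaves |
| 1 | 1 | $\delta$ | becomes class 2 with probability $p_1=h$ |
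| 2 | 1 | $0$ | becomes class 3 with probability $p_2=h$ |
| 3 | 1 | $0$ | becomes class 5 with probability $p_3=h$ |
| 4 | 1 | $1-\delta$ | becomes class 5 with probability $p_4=h^2$ |
| 5 | 2 | $0$ | leaves |

We call a change of class a *promotion*. A customer of class $1,\dots,4$ who is not promoted keeps its class and rejoins node 1. Thus
$$
\gamma_0=\alpha,\quad \gamma_1=\gamma_2=\gamma_3=\delta/h,\quad \gamma_4=(1-\delta)/h^2,\quad\gamma_5=1 .
$$
Put $\Gamma=\gamma_0+\dots+\gamma_4=\alpha(1+O(h^{3/2}))$ and $\kappa=1/(2h)$, and take
$$
\mu_1=2\Gamma,\qquad \mu_2=2,\qquad K_1=\kappa,\qquad K_2=2\kappa .
$$
Then $\rho_1=\rho_2=1/2$, and node 1 is the unique bottleneck.

For a vector $q$ of class populations, define
$$
x=\frac{q_0}{\alpha h},\qquad \zeta=q_5-\kappa,\qquad m_k=\frac{q_k}{\delta}\ \ (k=1,2,3),\qquad X=(x,\zeta,m_1,m_2,m_3),
$$
$$
\tilde x=x+h^{1/2}q_4+h^{3/2}(3q_1+2q_2+q_3).
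$$
The expected number of remaining visits to node 1 is $\alpha h\tilde x$. Therefore $w=\tau^Tq$ satisfies
$$
2w=\frac{\alpha h}{\Gamma}\tilde x+q_1+\dots+q_5 . \tag{2.2}
$$
In particular, $\tau_0=1/(2\Gamma)$ and $1/2\le\tau_k\le1$ for $k\ge1$.

We measure the workload by
$$
b=b(w)=\frac{w-\kappa/2}{\bar w},\qquad\text{where } \bar w=h\Gamma\bar\tau_1=h\sum_{k=0}^4\gamma_k\tau_k .
$$
Note that $(1-\delta)\kappa\le\bar w\le(1-\delta)\kappa+O(1)$. For $b\ge1$, (2.1) gives
$$
\Delta_1(w)=h\Gamma b,\qquad \Delta_2(w)=\kappa .
$$
The corresponding class populations are $q_k^*=h\gamma_kb$ for $k\le4$ and $q^*_5=\kappa$. In the new coordinates, this is the point
$$
X^*(b)=(b,0,b,b,b).
$$
Since $\tau^T(q-q^*)=0$ when $b=b(\tau^Tq)$, we have
$$
q_4=(1-\delta)b/h+O(|X-X^*(b)|). \tag{2.3}
$$

Finally, put $r=(1-2R_1)/h$. If $b\ge3$, then
$$
r=\frac{\zeta}{1+h\zeta}\ \text{ for }\zeta\le\kappa,\qquad r\ge\frac1{3h}\ \text{ for }\zeta\ge\kappa . \tag{2.4}
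$$
Indeed, in the first case the population of node 1 is at least $w-q_5/2\ge\bar wb-\kappa/2\ge\kappa$. In the second case $R_1\le1/3$.

### 2.3 System dynamics

We use the fluid scaling $q(t)=Q^n(nt)/n$, and likewise $z(t)$ and $w(t)$, suppressing $n$. On this scale, let $A_k$, $D_k$ and $\Phi_k$ count the external arrivals, completed visits and promotions of class $k$. They are constructed in the usual way from independent Poisson processes and Bernoulli sequences, which we call the *primitives*.

The randomness enters through
$$
N(t)=\frac{A_0(t)-\alpha t}{\alpha h}
$$
and eight other *noise processes*:
$$
A_k(t)-\lambda_kt\quad(k=1,4),\qquad \Phi_k(t)-p_kD_k(t)\quad(1\le k\le4),
$$
$$
\sum_{k=0}^4D_k(t)-\mu_1\int_0^tR_1,\qquad D_5(t)-\mu_2\int_0^tR_2 .
$$
For a time interval $I$, write $\operatorname{osc}_I=\sup_I-\inf_I$. Let $\nu_0=\operatorname{osc}_IN$, let $\nu$ be $1/n$ plus the sum of the oscillations of the other eight processes, and put
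$$
\varrho=h\nu_0+\nu .
$$

Write $[g]_s^t=g(t)-g(s)$. Counting arrivals, visits and promotions gives, for $s\le t$ in $I$ and until the network first empties,
$$
[\tilde x]_s^t=\frac\Gamma\alpha\int_s^tr+[N]_s^t+O(\nu), \tag{2.5}
$$
$$
[q_1+\dots+q_5]_s^t=-h\int_s^tr+O(\nu). \tag{2.6}
$$
By (2.2), it follows that
$$
[w]_s^t=O(\varrho),\qquad [b]_s^t=O(\varrho). \tag{2.7}
$$

Call $(s,t)$ a *sweep* if the visits to node 1 completed in $(s,t]$ are exactly those waiting or in service at time $s$, with at most one exception. For a sweep, $[D_k]_s^t=q_k(s)+O(1/n)$ for $k\le4$. Applied to class 0, this gives
$$
t-s=hx(t)+O(\varrho). \tag{2.8}
$$
Applied to the other classes, it gives
$$
\begin{aligned}
q_1(t)&=(1-h)q_1(s)+\delta(t-s)+O(\nu),\\
q_k(t)&=(1-h)q_k(s)+hq_{k-1}(s)+O(\nu),\qquad k=2,3,\\
q_4(t)&=(1-h^2)q_4(s)+(1-\delta)(t-s)+O(\nu).
\end{aligned} \tag{2.9}
$$
The implied constants in (2.3) and (2.5)–(2.9) are absolute.

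Let $F(t)\ge t$ be the first time by which all visits present at node 1 at time $t$ are complete. By FIFO, $(t,F(t))$ is a sweep.

## 3 Fluid analysis

In this section we study the ODE that governs $X$ when $h$ is small and each sweep counts as $h$ units of time. Its relation to the network is proved in Lemma 4.6.

### 3.1 Definition and invariant points

For a constant $b>0$, let $X'=f(X,b)$ denote the system
$$
x'=x\zeta,\qquad \zeta'=(1-\delta)b+\delta m_3-x,\qquad m_k'=m_{k-1}-m_k\quad(k=1,2,3), \tag{3.1}
$$
where $m_0=x$. Its only invariant point with $x>0$ is $X^*(b)$. Put
$$
y=\log(x/b),\qquad v=\zeta/\sqrt b,\qquad \xi=(y,v),\qquad u_k=m_k/b-1 .
$$
Then
$$
y'=\sqrt b\,v,\qquad v'=\sqrt b\,(1-e^y+\delta u_3),\qquad u'=Bu+(e^y-1,0,0)^T, \tag{3.2}
$$
where the $3\times3$ matrix $B$ has $-1$ on the diagonal, $1$ just below it, and $0$ elsewhere. Define the *energy*
$$
\mathcal E=\tfrac12v^2+V(y),\qquad V(y)=e^y-1-y .
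$$
A prime on a function of $(X,b)$ denotes its derivative along (3.1). Thus $\mathcal E'=\delta\sqrt b\,vu_3$. We write $\mathbf e$ for the unit vector in the $x$-direction.

The next theorem provides three functions. The first keeps the energy bounded, and the second drives it up to a high level. The third shows that $x/b$ is usually large at that level.

**Theorem 3.1.** *Let $H\ge1$ and $\varepsilon\in(0,1)$. There are $E_->0$ and $b_0\ge4$ with the following property. Let $b_1>b_0$, put $\mathcal B=[b_0-1,b_1+1]$, and let $\mathcal K_0$ be a compact subset of $\{x>0,\ m_1,m_2,m_3\ge0\}$. Then there are $E_+>E_-+4$, $M>0$, $\delta\in(0,1/16]$, $c>0$ and smooth functions $\Psi_+,\Psi_-,\Psi_0$ on $\{x>0,\ b>0\}$ such that, on the compact set*
$$
\mathcal K=\{(X,b): b\in\mathcal B,\ \mathcal E\le E_++3,\ 0\le m_k\le M+2k\text{ for }k=1,2,3\},
$$
*the following hold.*

*(a) $x\le M$ and $|\Psi_\pm-\mathcal E|\le1/4$. Moreover, $\mathcal E\le E_+$ and $m_k\le M$ on $\mathcal K_0\times\mathcal B$.*

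*(b) $\Psi_+'\le-c$ where $\mathcal E\ge E_+$.*

*(c) $\Psi_-'\ge c|X-X^*(b)|^2$ where $\mathcal E\le E_-+4$.*

*(d) $\Psi_-=O(|X-X^*(b)|^2)$, its gradient in $(X,b)$ is $O(|X-X^*(b)|)$, and $\Psi_-(X^*(b)+\beta\mathbf e,b)\ge c\beta^2$ for $0\le\beta\le1$.*

*(e) $\Psi_0'\ge x(\mathbf 1\{x\le3Hb\}-\varepsilon)+c$ where $\mathcal E\ge E_-$.*

The proof occupies Sections 3.2–3.4.

### 3.2 Solutions of the unperturbed ODE

For $\delta=0$, the variable $\xi$ follows a planar flow $\varphi_s$ whose orbits are the level curves of $\mathcal E$. The period $\Pi(\xi,b)$ extends smoothly to $\xi=0$. To see this, let $Y$ be the increasing diffeomorphism of $\mathbb R$ with $V(Y(t))=t^2/2$. In the coordinates $(Y^{-1}(y),v)$ the orbits are circles, and
$$
\Pi=b^{-1/2}\int_0^{2\pi}\dot Y\big(Y^{-1}(y)\cos\vartheta+v\sin\vartheta\big)\,d\vartheta ,
$$
where $\dot Y$ is the derivative of $Y$.

For a function $g(\xi,b)$, define its orbit average and its corrector by
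$$
\langle g\rangle=\int_0^1g(\varphi_{s\Pi}\xi,b)\,ds,\qquad 
\chi_g=\Pi\int_0^1s\,\big(g(\varphi_{s\Pi}\xi,b)-\langle g\rangle\big)\,ds .
$$
Both are smooth when $g$ is. Integration by parts shows that the derivative of $\chi_g$ along $\varphi$ is $g-\langle g\rangle$. Hence, along the full system (3.2),
$$
\chi_g'=g-\langle g\rangle+\delta\sqrt b\,u_3\,\partial_v\chi_g . \tag{3.3}
$$

**Lemma 3.2.** *On every orbit, $\langle e^y\rangle=1$. On the orbit of energy $E$ we have $\Pi\ge2\sqrt{2E/b}$. If $a\ge1$ and $E\ge2a$, then*
$$
\big\langle e^y\mathbf 1\{e^y\le a\}\big\rangle\le a/E+e^{-E/2}.
$$

*Proof.* By a time change, we may take $b=1$. The first claim holds because $v'=1-e^y$ has average zero. The second holds because $v$ rises from $-\sqrt{2E}$ to $\sqrt{2E}$ at speed at most one.

For $-E/2\le y\le\log a$ we have $V(y)\le E/2$, so $|y'|\ge\sqrt E$. This range is crossed twice per period, so it contributes at most $2a/(\Pi\sqrt E)\le a/E$. The range $y<-E/2$ contributes at most $e^{-E/2}$. ∎

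### 3.3 Local analysis: the energy gained on one orbit

The periodic response of $u$ to an unperturbed orbit is
$$
\bar u(\xi,b)=(I-e^{\Pi B})^{-1}\int_0^\Pi e^{sB}\big(e^{y(\varphi_{-s}\xi)}-1,0,0\big)^T\,ds .
$$
This function is smooth, vanishes at $\xi=0$, and solves the equation for $u$ along $\varphi$. Put
$$
g=\sqrt b\,v\,\bar u_3,\qquad \mathcal M=\langle g\rangle .
$$

**Lemma 3.3.** *For every $E_->0$ there is $b_0\ge4$ such that, for every $b_1>b_0$ and uniformly in $b\in\mathcal B$:*

*(i) $\mathcal M\ge c_0|\xi|^2$ on $\{\mathcal E\le E_-+4\}$, for some $c_0>0$;*

*(ii) $\mathcal M<0$ whenever $\mathcal E$ is sufficiently large.*

*Proof.* Along an orbit, write $e^y=1+\sum_{l\ne0}a_le^{i\omega_ls}$, where $\omega_l=2\pi l/\Pi$. The Fourier coefficients of $v$ and $\bar u_3$ are $-\sqrt b\,a_l/(i\omega_l)$ and $a_l/(1+i\omega_l)^3$. Parseval's identity gives
$$
\mathcal M=b\sum_{l\ne0}|a_l|^2\operatorname{Re}\frac1{i\omega_l(1+i\omega_l)^3}
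=b\sum_{l\ne0}|a_l|^2\frac{\omega_l^2-3}{(1+\omega_l^2)^3}. \tag{3.4}
$$

(i) The product $\sqrt b\,\Pi$ depends only on $\xi$. We can therefore choose $b_0$ so that $\omega_1\ge2$ whenever $b\ge b_0-1$ and $\mathcal E\le E_-+4$. All terms of (3.4) are then nonnegative, and some term is positive if $\xi\ne0$. By linearization, $|a_1|=|\xi|/2+O(|\xi|^2)$ as $\xi\to0$. The claim follows by compactness.

(ii) Let the energy $E$ tend to infinity, and let $y_+\sim\log E$ be the maximum of $y$. By convexity, $V(y)\le Ey/y_+$ on $[0,y_+]$. The part of a period on which $y\ge0$ is therefore a time interval of length at most
$$
2\int_0^{y_+}\frac{dy}{\sqrt{2E(1-y/y_+)}}=\frac{4y_+}{\sqrt{2E}}\longrightarrow0 .
$$
By Lemma 3.2 with $a=1$, this interval carries mass $1-o(1)$ under the probability measure $e^yds/\Pi$. Hence $|a_l|\to1$, uniformly for $\omega_l$ in any bounded set. Also $|a_l|\le1$ for all $l$, and $\omega_1\to0$. Viewing (3.4) as a Riemann sum, we obtain
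$$
\frac{\omega_1\mathcal M}{b}\longrightarrow\int_{-\infty}^\infty\frac{\omega^2-3}{(1+\omega^2)^3}\,d\omega=-\pi ,
$$
uniformly in $b\in\mathcal B$. ∎

### 3.4 Global analysis: the Lyapunov functions

*Proof of Theorem 3.1.* Choose $E_-\ge8H$ with $4H/E_-+e^{-E_-/2}\le\varepsilon/2$, and take $b_0$ from Lemma 3.3. Given $b_1$ and $\mathcal K_0$, choose $E_+>E_-+4$ so that $\mathcal M<0$ for $\mathcal E\ge E_+$, and so that $\mathcal E\le E_+$ on $\mathcal K_0\times\mathcal B$. Let $M$ bound the $m_k$ on $\mathcal K_0$, and also $x$ on $\{\mathcal E\le E_++3,\ b\in\mathcal B\}$. This fixes $\mathcal K$ independently of $\delta$.

Put $\eta=u-\bar u$ and
$$
\Psi_\pm=\mathcal E-\delta\chi_g\pm\sqrt\delta\,|\eta|^2 .
$$
The following estimates hold on $\mathcal K$, with constants independent of $\delta$. The quantities $|\xi|+|\eta|$ and $|X-X^*(b)|$ are comparable. Since $g=O(|\xi|^2)$, we have $\chi_g=O(|\xi|^2)$ and $\partial_v\chi_g=O(|\xi|)$. By (3.3),
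$$
(\mathcal E-\delta\chi_g)'=\delta\mathcal M+\delta\sqrt b\,v\eta_3+O\big(\delta^2(|\xi|^2+|\eta|^2)\big).
$$
Furthermore, $\eta'=B\eta-\delta\sqrt b\,u_3\partial_v\bar u$, and
$$
\eta^TB\eta=-|\eta|^2+\eta_1\eta_2+\eta_2\eta_3\le-|\eta|^2/4 .
$$
Hence
$$
(|\eta|^2)'\le-\tfrac12|\eta|^2+O\big(\delta(|\xi|^2+|\eta|^2)\big).
$$
We also have $\delta\sqrt b\,|v\eta_3|\le\frac18\sqrt\delta|\eta|^2+O(\delta^{3/2}|\xi|^2)$. For small $\delta$, these estimates give
$$
\Psi_-'\ge\delta\mathcal M-O(\delta^{3/2}|\xi|^2)+\tfrac14\sqrt\delta\,|\eta|^2,\qquad 
\Psi_+'\le\delta\mathcal M+O(\delta^{3/2}).
$$
Together with Lemma 3.3, this proves (a)–(c) for small $\delta$, with $c$ depending on $\delta$.

The first two claims of (d) follow from the definition of $\Psi_-$. At $X^*(b)+\beta\mathbf e$ we have $v=0$ and $u=0$, so $\Psi_-=V(y)+O(\sqrt\delta\,y^2)$. This gives the third claim.

For (e), take a smooth function $\phi(y)$ with $\mathbf 1\{e^y\le3H\}\le\phi\le\mathbf 1\{e^y\le4H\}$. Put $g_0=be^y(\phi-\varepsilon)$ and $\Psi_0=\chi_{g_0}$. By Lemma 3.2, $\langle g_0\rangle\le-b\varepsilon/2$ where $\mathcal E\ge E_-$. There, (3.3) gives $\Psi_0'\ge g_0+b\varepsilon/2-O(\delta)$, which proves (e) for small $\delta$. ∎

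## 4 Failure of the diffusion approximation

Write $\widehat Z^n(t)=Z^n(n^2t)/n$ and $\widehat W^n(t)=W^n(n^2t)/n$. Let $\widehat W$ denote the exponential limit in Lemma 2.1. We can now state the main result.

**Theorem 4.1.** *Let $H\ge4$ and $\varepsilon\in(0,1/3)$. There are $\delta,h,\theta>0$ such that the networks $\mathcal N(\delta,h)$, started in steady state, have the following properties.*

*(i) The lifting map underestimates the bottleneck queue by a factor of at least $H$:*
$$
\liminf_{n\to\infty}\mathbb P\big(\widehat Z_1^n(0)\ge H\Delta_1(\widehat W^n(0))\big)\ge1-\varepsilon,\qquad 
\liminf_{n\to\infty}\mathbb E\widehat Z^n_1(0)\ge H\,\mathbb E\Delta_1(\widehat W).
$$

*(ii) There is no continuous function $G$ such that $\widehat Z_1^n(0)-G(\widehat W^n(0))\to0$ in probability.*

*(iii) No subsequence of the processes $\widehat Z_1^n(\cdot)$ converges in distribution in $\mathcal D[0,1]$, under either the $J_1$ or the $M_1$ topology.*

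We deduce this from a statement about the fluid-scaled processes on $[0,T]$, where from now on $T=\sqrt n$. This horizon is long on the fluid scale, but has length $n^{-1/2}$ on the diffusion scale.

**Theorem 4.2.** *Let $H\ge1$ and $\varepsilon\in(0,1)$. There is $b_0\ge4$ such that, for every $b_1>b_0$, there are $\delta,h>0$ with the following property. For every $\theta>0$, with probability tending to one uniformly over all initial states of $\mathcal N(\delta,h)$ with $b(w(0))\in[b_0,b_1]$:*

*(a) the set of $t\in[0,T]$ with $z_1(t)<H\Delta_1(w(t))$ has measure at most $\varepsilon T$;*

*(b) every subinterval of $[0,T]$ of length $10b_1/h$ contains a time $t$ with $z_1(t)\le2\Delta_1(w(t))$.*

**Remark 4.3.** In any fixed network, $Z_1^n\le W^n/\min_k\tau_k$, and $\Delta_1(w)/w$ is bounded below. The factor in Theorem 4.1(i) is therefore bounded for each network, and the theorem shows that no bound holds for all networks. Since $\Delta_2\le\Delta_1$ in the example, the total population is also underestimated, by a factor of at least $H/2$.

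One may even take all service times identically distributed. Set $\mu_2=2\Gamma$, and let a class-5 customer rejoin node 2 with probability $1-1/\Gamma$. This changes neither the law of $Q^n$, nor $\tau$, nor $\Delta$.

The proof of Theorem 4.2 has four steps.

1. At most of the times when $x/b$ is not large, $X$ lies in a fixed compact set (Section 4.1).
2. After entering that set, the network follows (3.1) and stays in $\mathcal K$ (Section 4.2).
3. It then reaches high energy within a negligible time (Section 4.3).
4. From then on, $x/b$ is large for most of the time (Section 4.4).

We fix the constants in the following order. Take $E_-$ and $b_0$ from Theorem 3.1. Given $b_1$, put
$$
a=2H(b_1+1),\qquad \Lambda=32a/\varepsilon,
$$
$$
\mathcal K_0=\{1/\Lambda\le x\le a,\ |\zeta|\le\Lambda,\ 0\le m_1,m_2,m_3\le\Lambda\}.
$$
Take $\delta$ and the remaining objects from Theorem 3.1.

Constants in $O(\cdot)$ may depend on these choices, but not on $h$, $\theta$, $n$ or the initial state. We take $h$ sufficiently small and fix it, and only then let $n\to\infty$. Constants $C_h$ and terms $o(1)$ may depend on $h$ and $\theta$, but are uniform in time and in the initial state. We prove (a) with $4\varepsilon$ in place of $\varepsilon$, which suffices.

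### 4.1 Bounding the fluid-scaled processes

Let $\mathcal G^n$ be the event that $N$ and the other eight noise processes are bounded in absolute value by $n^{-1/5}$ on $[0,2T]$.

**Lemma 4.4.** *We have $\mathbb P(\mathcal G^n)\to1$. On $\mathcal G^n$, for large $n$ and $t\le2T$,*
$$
w(t)=w(0)+o(1),\qquad b(t)\in\mathcal B,\qquad q_1(t)+\dots+q_5(t)=O(1/h).
$$
*Moreover, $F(t)-t\le2hx(t)+h^2$ for $t\le3T/2$.*

*Proof.* With probability tending to one, each primitive is used over a range of length at most $C_hn^{3/2}$. Kolmogorov's maximal inequality bounds the probability of a deviation of order $n^{4/5}$ over such a range by $C_hn^{-1/10}$. The drift caused by $\theta$ is at most $C_hn^{-1/2}$ on the fluid scale. Hence $\mathbb P(\mathcal G^n)\to1$.

On $\mathcal G^n$, (2.7) shows that the network does not empty. The displayed claims follow from (2.7) and (2.2).

Class-0 customers who arrive after $t$ are not served before $F(t)$. So from time $t+\kappa/\alpha+o(1)$ until $F(t)$, we have $z_1\ge\kappa$ and hence $R_1\ge1/3$. Since $z_1(t)=\alpha hx(t)+O(1/h)$,
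$$
F(t)-t\le\frac\kappa\alpha+\frac{3z_1(t)}{2\Gamma}+o(1)\le\tfrac32hx(t)+O(h^{5/2})+o(1).
$$
This proves the last claim. ∎

**Lemma 4.5.** *On $\mathcal G^n$, for large $n$, the set of $t\le T$ with $x(t)\le a$ and $X(t)\notin\mathcal K_0$ has measure at most $\varepsilon T$.*

*Proof.* Let $h\le a'\le a$. If $x(t)\le a'$, then every visit present at node 1 at time $t$ ends by $t+3ha'$. Each visit is therefore present at such times for a total duration of at most $3ha'$.

A customer is promoted from a given class at most once. Hence $p_kD_k(T+1)\le p_k\gamma_kT+C_h$ for $1\le k\le4$. It follows that
$$
\int_0^Tq_k(t)\mathbf 1\{x(t)\le a'\}\,dt\le3ha'D_k(T+1)\le4ha'\gamma_kT. \tag{4.1}
$$

Take $a'=a$ and $k\le3$ in (4.1). The times at which $x\le a$ and some $m_k>\Lambda$ then have measure at most $12aT/\Lambda$.

If $x\le a$ and $|\zeta|,m_1,m_2,m_3\le\Lambda$, then $hq_4\ge1$ by (2.3). Taking $a'=1/\Lambda$ and $k=4$ in (4.1), we see that those of these times at which $x<1/\Lambda$ have measure at most $4T/\Lambda$.

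It remains to treat $|\zeta|>\Lambda$. Let $I$ be a time interval of length one. Since $\mu_2=2$, the process $\zeta$ can fall by at most 3 within $I$. Let $s<t$ be times in $I$ at which $x\le a$. If $\zeta(s)>\Lambda$, then $\zeta\ge\Lambda/2$ on $[s,t]$, and (2.4) gives $r\ge\Lambda/4$ there. If $\zeta(t)<-\Lambda$, then similarly $r\le-\Lambda/4$ on $[s,t]$. In either case, (2.5) yields
$$
t-s\le\frac4\Lambda\big(a+\operatorname{osc}_I(\tilde x-x)+o(1)\big).
$$

Each of $q_1,\dots,q_4$ has total variation at most $2T+C_h$ on $[0,T+1]$. The total variation of $\tilde x-x$ is thus $O(\sqrt h\,T)$. Summing over unit intervals and over both signs, the times with $x\le a$ and $|\zeta|>\Lambda$ have measure at most $8(a+1)T/\Lambda$.

The three bounds add up to at most $32aT/\Lambda=\varepsilon T$. ∎

### 4.2 Fluid approximation over one round

Let $t_0$ be the first time at which $X\in\mathcal K_0$. In this section and the next, we work on the event $\{t_0\le T\}$.

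Put $t_{j+1}=F(t_j)$, and call $I_{j+1}=[t_j,t_{j+1}]$ a *round*. The $t_j$ are stopping times. A subscript $j$ on $X$, $x$, $\zeta$, $b$ or $\mathcal E$ denotes the value at $t_j$. Define
$$
d_j=|X_j-X^*(b_j)|,
$$
$$
U_j=4\operatorname{osc}_{I_j}q_1+2\operatorname{osc}_{I_j}q_2+\operatorname{osc}_{I_j}q_3+\operatorname{osc}_{I_j}q_4 .
$$
The quantity $U_j$ controls the effect of the order of the customers in the queue.

**Lemma 4.6.** *On $\mathcal G^n$, for large $n$, suppose that $t_j\le3T/2$ and $(X_j,b_j)\in\mathcal K$. Let $\nu_0,\nu,\varrho$ refer to $I_j\cup I_{j+1}$, or to $I_1$ if $j=0$. Then*
$$
t_{j+1}-t_j=hx_j+O(h^2),\qquad \sup_{I_{j+1}}|X-X_j|=O(h),\qquad U_{j+1}=O(h), \tag{4.2}
$$
$$
X_{j+1}=X_j+hf(X_j,b_j)+[N]_{t_j}^{t_{j+1}}\,\mathbf e+O(h^{3/2}d_j+hU_{j+1}+\varrho). \tag{4.3}
$$
*If $j\ge1$, then also*
$$
U_{j+1}\le(1-\tfrac15h^{3/2})U_j+O(h^2d_j+\varrho). \tag{4.4}
$$

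*Proof.* By Lemma 4.4, the round has length $O(h)$. The promotions from class $k$ during the round amount to $p_kq_k(t_j)+o(1)=O(h)$. The external arrivals of classes 1 and 4 and the departures from node 2 are also $O(h)$. Hence $q_1,\dots,q_5$ oscillate by $O(h)$. In particular, $\zeta=O(1)$, and the first case of (2.4) applies throughout the round. Now (2.5) and (2.8) give the rest of (4.2).

Put $\Sigma=d_j+U_{j+1}+\varrho$. By (2.6), on $I_{j+1}$ we have $\operatorname{osc}\zeta\le U_{j+1}+O(h^2\sup|\zeta|+\nu)$. Together with (2.5), this gives, on $I_{j+1}$,
$$
\sup|\zeta|=O(\Sigma),\quad 
\operatorname{osc}\zeta=O(U_{j+1}+h^2\Sigma+\varrho),\quad 
h\operatorname{osc}\tilde x=O(h^2\Sigma+\varrho). \tag{4.5}
$$

To prove (4.3), write $\approx$ for equality up to the error term in (4.3), and $[\,\cdot\,]$ for the increment over the round. We have $\operatorname{osc}(\tilde x-x)=O(h^{1/2}U_{j+1})$, so (2.8) and (4.5) give $t_{j+1}-t_j\approx hx_j$. Apply (2.9) to the sweep $(t_j,t_{j+1})$ and use (2.3). We get
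$$
[m_k]\approx h(m_{k-1}-m_k)(t_j),\qquad [q_4]\approx h(1-\delta)(x_j-b_j).
$$
By (2.6) and the definition of $\tilde x$, it follows that
$$
[\zeta]\approx h\big((1-\delta)b_j+\delta m_3(t_j)-x_j\big),\qquad [\tilde x-x]\approx0 .
$$
Finally, $(\Gamma/\alpha)r=\zeta_j+O(U_{j+1}+h\Sigma+\varrho)$ throughout the round. So (2.5) gives $[x]\approx hx_j\zeta_j+[N]$. This proves (4.3).

For (4.4), note that every $t\in I_{j+1}$ forms a sweep $(s,t)$ with some $s\in I_j$. For $t=t_{j+1}$, take $s=t_j$. Otherwise, take the time at which the customer in service at $t$ last joined node 1. By (2.8), (4.5) and the definition of $\tilde x$,
$$
t-s=\text{const}-h^{3/2}q_4(t)+O(h^2\Sigma+\varrho),
$$
where the constant does not depend on $t\in I_{j+1}$.

Insert this into (2.9). Let $o_k$ and $o_k^+$ be the oscillations of $q_k$ on $I_j$ and on $I_{j+1}$. Up to errors $O(h^2\Sigma+\varrho)$, we obtain
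$$
\begin{aligned}
\big(1+(1-\delta)h^{3/2}\big)o_4^+&\le o_4,\\
o_1^+&\le(1-h)o_1+\delta h^{3/2}o_4^+,\\
o_k^+&\le(1-h)o_k+ho_{k-1},\qquad k=2,3.
\end{aligned}
$$
Consequently,
$$
U_{j+1}\le(1-\tfrac h2)(4o_1+2o_2+o_3)+\big(1-\tfrac12h^{3/2}+4\delta h^{3/2}\big)o_4+O(h^2\Sigma+\varrho).
$$
Since $\delta\le1/16$, the first two terms are at most $(1-\frac14h^{3/2})U_j$. Moving the term $O(h^2U_{j+1})$ to the left proves (4.4). ∎

In particular, under the assumptions of the lemma, any fixed smooth function $\Psi$ satisfies
$$
\Psi(X_{j+1},b_{j+1})-\Psi(X_j,b_j)=h\Psi'(X_j,b_j)+O(h^{3/2}). \tag{4.6}
$$

**Lemma 4.7.** *On $\mathcal G^n$, for large $n$ and as long as $t_j\le3T/2$, we have $(X_j,b_j)\in\mathcal K$. If $\mathcal E_{j_*}>E_-+4$ for some such index $j_*$, then $\mathcal E_j\ge E_-$ for all later such $j$.*

*Proof.* We show by induction that $(X_j,b_j)\in\mathcal K$ and $\Psi_+\le E_++2$. This holds for $j=0$ by Theorem 3.1(a).

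Suppose that it holds for $j$. Then $\mathcal E_j\le E_++9/4$, so $\mathcal E_{j+1}\le E_++3$. If $\Psi_+\le E_++1$, a step of size $O(h)$ keeps it below $E_++2$. Otherwise $\mathcal E_j\ge E_+$, and $\Psi_+$ decreases, by (4.6) and Theorem 3.1(b). Similarly, either $m_k\le M+2k-1$, or else $m_k'\le-1$ and $m_k$ decreases. This completes the induction.

For the second claim, we show that $\Psi_-\ge E_-+2$ from $j_*$ on. If $\Psi_-\ge E_-+3$, one step cannot take it below $E_-+2$. If $E_-+2\le\Psi_-<E_-+3$, then $E_-+1\le\mathcal E_j\le E_-+4$. So $d_j$ is bounded away from zero, and $\Psi_-$ increases, by (4.6) and Theorem 3.1(c). ∎

### 4.3 Escape from the invariant manifold

Near $X^*(b)$, the estimate (4.6) is too crude. For $j\ge1$, put
$$
L_j=\Psi_-(X_j,b_j)-U_j^2/h,\qquad S_j=(d_j^2+U_j^2)^{1/2}.
$$
In the setting of Lemma 4.7, $L_j$ is bounded and $|L_j|\le C_hS_j^2$.

**Lemma 4.8.** *Under the assumptions of Lemma 4.6, if $j\ge1$ and $\mathcal E_j\le E_-+4$, then*
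$$
L_{j+1}-L_j\ge\tfrac14chS_j^2-C_h(\nu_0+\nu)^2 .
$$

*Proof.* Write $\bar\nu=\nu_0+\nu$. By (2.7), (4.3) and (4.4), the increment of $(X,b)$ is
$$
h(f,0)+O(h^{3/2}d_j+hU_j+\bar\nu),
$$
and $f=O(d_j)$. Taylor's formula, Theorem 3.1(c,d) and Young's inequality give
$$
\Psi_-(X_{j+1},b_{j+1})-\Psi_-(X_j,b_j)\ge\tfrac12chd_j^2-O(hU_j^2+\bar\nu^2/h).
$$
Next, apply the inequality $((1-p)s+t)^2\le(1-p)s^2+t^2/p$ to (4.4), with $p=h^{3/2}/5$. This gives
$$
(U_j^2-U_{j+1}^2)/h\ge\tfrac15h^{1/2}U_j^2-O(h^{3/2}d_j^2+h^{-5/2}\bar\nu^2).
$$
Adding the two estimates proves the claim for small $h$. ∎

**Proposition 4.9.** *Outside an event of probability $o(1)$, if $t_0\le T$, then $\mathcal E_{j_*}>E_-+4$ for some $j_*\le n^{1/4}$.*

*Proof.* Put $\ell_n=(\log n)^{1/8}$, and define three scales:
$$
\frac{\ell_n}{\sqrt n}\ \ll\ s_n=\frac{\ell_n^{3/2}}{\sqrt n}\ \ll\ \beta_n=\frac{\ell_n^2}{\sqrt n}.
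$$
Call the round $I_{j+1}$ *quiet* if $\nu_0+\nu\le\ell_n/\sqrt n$ on $I_{j+1}\cap[t_j,t_j+1]$. Call it a *kick* if the same holds with $N(t)$ replaced by
$$
N(t)-\beta_n\min\{(t-t_j)/h,\,1\}.
$$
Both events are determined by the history up to $t_{j+1}$. On $\mathcal G^n$, the first $n^{1/4}$ rounds each have length less than one, by (4.2) and Lemma 4.7.

*Step 1: probabilities.* At time $t_j$, the unused parts of the primitives are independent copies of the primitives, independent of the past. By Bernstein's maximal inequality, the conditional probability that the next round is not quiet is at most $C_he^{-\ell_n^2/C_h}=o(1/\log n)$.

Now raise the class-0 arrival rate by $\alpha\beta_n$ during $[t_j,t_j+h]$. Under this changed law $\mathbb Q$, the next round is a kick with probability at least $1/2$. The relative entropy of $\mathbb Q$ with respect to the original conditional law is at most $C_hn\beta_n^2=C_h\sqrt{\log n}$. For any event $\mathcal A$, the entropy inequality [10, Appendix 1] gives
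$$
\mathbb Q(\mathcal A)\log\frac1{\mathbb P(\mathcal A)}\le\operatorname{Ent}(\mathbb Q\,|\,\mathbb P)+\log2 .
$$
So a kick has conditional probability at least $e^{-C_h\sqrt{\log n}}$.

*Step 2: attempts.* Let $J=\lceil C_h'\log n\rceil$, with $C_h'$ chosen below. Divide the rounds into consecutive *attempts* of $2J+2$ rounds. For an attempt that begins at $t_{j_0}$, let $j_1$ be the first index in $\{j_0+1,\dots,j_0+J\}$ with $S_{j_1}\le s_n$, if there is one.

Call the attempt *successful* if $I_{j_1+1}$ is a kick and all its other rounds are quiet. If $j_1$ does not exist, we require all its rounds to be quiet. The requirement on each round is known when that round starts. By Step 1, each attempt is therefore successful with conditional probability at least $n^{-o(1)}$. With probability $1-o(1)$, some attempt within the first $n^{1/4}$ rounds is successful.

*Step 3: a successful attempt reaches high energy.* Work on $\mathcal G^n$, and suppose that $\mathcal E_j\le E_-+4$ throughout a successful attempt. If $I_j$ and $I_{j+1}$ are quiet and $S_j>s_n$, then Lemma 4.8 gives
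$$
L_{j+1}\ge L_j+\tfrac18chS_j^2\ge L_j+\frac{|L_j|+1/n}{C_h}. \tag{4.7}
$$
Under (4.7), a negative $L_j$ shrinks geometrically and becomes positive, and a positive $L_j$ grows geometrically. Since $L_j$ is bounded, we can choose $C_h'$ so that (4.7) cannot hold for $J$ consecutive indices. Hence $j_1$ exists.

By (4.2), the kick round has length $hb_{j_1}+O(h^2)>h$. So $N$ increases over this round by $\beta_n+o(\beta_n)$. For $j=j_1$ and $j=j_1+1$, we have $\varrho\le2h\beta_n$ when $n$ is large. Two applications of (2.7), (4.3) and (4.4) yield
$$
X_{j_1+2}=X^*(b_{j_1+2})+\beta_n\mathbf e+O(h\beta_n),\qquad U_{j_1+2}=O(h\beta_n).
$$
By Theorem 3.1(d),
$$
L_{j_1+2}\ge c\beta_n^2-O(h\beta_n^2)\ge\tfrac12c\beta_n^2 .
$$
For large $n$, the inequality $L_j\ge\frac12c\beta_n^2$ implies $S_j>s_n$. By induction, (4.7) therefore holds for the $J$ indices $j_1+2,\dots,j_1+J+1$. This is a contradiction. ∎

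### 4.4 Failure of state-space collapse

*Proof of Theorem 4.2.* We work on $\mathcal G^n$, outside the exceptional event of Proposition 4.9.

(a) We have $z_1\ge\alpha hx$ and $\Delta_1(w)=h\Gamma b\le2\alpha hb$. It therefore suffices to bound the measure of the *low* times, at which $x<2Hb$.

At a low time, $x\le a$. By Lemma 4.5, the low times before $\min\{t_0,T\}$ have measure at most $\varepsilon T$. If $t_0\le T$, the interval $[t_0,t_{j_*}]$ has length at most $n^{1/4}$.

For $j\ge j_*$ with $t_j\le T$, Lemma 4.7, Theorem 3.1(e) and (4.6) give
$$
\Psi_0(X_{j+1},b_{j+1})-\Psi_0(X_j,b_j)\ge hx_j\big(\mathbf 1\{x_j\le3Hb_j\}-\varepsilon\big).
$$
Summing over these $j$, we obtain
$$
\sum_jhx_j\mathbf 1\{x_j\le3Hb_j\}\le\varepsilon\sum_jhx_j+O(1).
$$
By (4.2), the round $I_{j+1}$ has length $hx_j(1+O(h))$, and it contains no low time if $x_j>3Hb_j$. The low times in $[t_{j_*},T]$ thus have measure at most $2\varepsilon T+O(1)$. The total is at most $4\varepsilon T$ for large $n$.

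(b) Write $b=b(0)\ge4$ and $\ell=10b_1/h$. Suppose that $z_1>2\Delta_1(w)$ throughout $[s,s+\ell]$. Since $z_1=\alpha hx+O(1/h)$, we have $x\ge1.95\,b$ there.

Consider the successive sweeps determined by $s,F(s),F(F(s)),\dots$. By (2.8), each one that ends in the interval lasts at least $1.9\,hb$. The class-4 promotions in each sweep amount to at most $2h^2w+o(1)\le1.2\,hb$, because $2hw=\frac12+(1-\delta+O(h))b+o(1)$. The class-4 promotions in the whole interval thus amount to at most $2\ell/3+1$.

The class-4 arrivals amount to at least $15\ell/16-o(1)$. Hence $q_4(s+\ell)\ge\ell/4-2>2w$, which contradicts (2.2). ∎

*Proof of Theorem 4.1.* Apply Theorem 4.2 with $2H$ and $\varepsilon/2$, and let $b_0$ be the resulting constant. Let $\Theta$ be a standard exponential random variable. Choose $0<a_-<a_+$ so that the event $\mathcal A=\{a_-<\Theta<a_+\}$ satisfies
$$
\mathbb P(\mathcal A)\ge1-\varepsilon/2,\qquad \mathbb E[\Theta;\mathcal A]\ge1-\varepsilon/2 .
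$$
Put $\bar b=(b_0+1)/a_-$ and $b_1=a_+\bar b$, and take $\delta,h$ from Theorem 4.2. By Lemma 2.1, we can then choose $\theta$ so that $\widehat W=\bar w\bar b\,\Theta$ in law.

Since $\kappa/2\le\bar w$, we have $\bar b\Theta-1\le b(\widehat W)\le\bar b\Theta$. In particular, $b(\widehat W)\in(b_0,b_1)$ on $\mathcal A$.

(i) By stationarity, the probability in (i) equals the expected fraction of $[0,T]$ on which $z_1\ge H\Delta_1(w)$. By Theorem 4.2(a), its lower limit is at least $(1-\varepsilon/2)^2\ge1-\varepsilon$.

In the same way, using $w(t)=w(0)+o(1)$, we get
$$
\liminf_{n\to\infty}\mathbb E\widehat Z_1^n(0)\ge2H(1-\varepsilon/2)\,\mathbb E[\Delta_1(\widehat W);\mathcal A].
$$
By (2.1), we always have $\Delta_1(\widehat W)\le\widehat W/\bar\tau_1=h\Gamma\bar b\Theta$. On $\mathcal A$ we have $\bar b\Theta\ge5$, so $\Delta_1(\widehat W)\ge\frac45h\Gamma\bar b\Theta$. The right-hand side above is therefore at least
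$$
\tfrac85(1-\varepsilon/2)^2H\,\mathbb E\Delta_1(\widehat W)\ge H\,\mathbb E\Delta_1(\widehat W).
$$

(ii) Consider the event on which $b(0)\in[b_0,b_1]$, $\mathcal G^n$ occurs, and both conclusions of Theorem 4.2 hold. It has probability at least $1/2$ for large $n$.

On this event, $z_1$ grows no faster than the external arrivals. Each time given by Theorem 4.2(b) is thus followed by an interval of fixed positive length on which $z_1\le3\Delta_1(w)$. So this inequality holds on a fraction of $[0,T]$ that is bounded away from zero. By Theorem 4.2(a), the inequality $z_1\ge8\Delta_1(w)$ holds on at least half of $[0,T]$.

For continuous $G$, the value $G(w(t))$ is constant on $[0,T]$ up to $o(1)$. Also $\Delta_1(w)\ge\kappa$. Hence $|z_1-G(w)|\ge\kappa$ on a fraction of $[0,T]$ that is bounded away from zero. Stationarity now gives (ii).

(iii) On the same event, the first and last thirds of $[0,T]$ contain times with $z_1\le2\Delta_1(w)$. The middle third contains a time with $z_1\ge8\Delta_1(w)$. Thus $\widehat Z^n_1$ rises and then falls by at least $\kappa$ within the time interval $[0,n^{-1/2}]$.

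On an $M_1$-compact set of paths, the distance from the value at a time $s_2$ to the segment joining the values at $s_1$ and $s_3$, for $s_1<s_2<s_3$, tends to zero uniformly as $s_3-s_1\to0$ [19, Section 12.12]. So no subsequence is tight in the $M_1$ topology. This topology is Polish and weaker than $J_1$, and (iii) follows. ∎

The proof of (iii) does not use stationarity. It applies to any initial states with $b(w(0))\in[b_0,b_1]$, including those that converge to a point of the invariant manifold, whatever the order of their customers. Hence the process limit of [2, Theorem 4.1] does not extend to class-dependent routing either.

## References

[1] M. Andrews and A. Slivkins. Oscillations with TCP-like flow control in networks of queues. arXiv:0812.1321.

[2] A. Aveklouris, M. Vlasiou, J. Zhang and B. Zwart. Heavy-traffic approximations for a layered network with limited resources. *Probability and Mathematical Statistics* 37(2), 2017. arXiv:1701.03370.

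[3] M. Bramson. Instability of FIFO queueing networks. *Annals of Applied Probability* 4, 1994.

[4] M. Bramson. Convergence to equilibria for fluid models of FIFO queueing networks. *Queueing Systems* 22, 1996.

[5] M. Bramson. State space collapse with application to heavy traffic limits for multiclass queueing networks. *Queueing Systems* 30, 1998.

[6] M. Bramson, B. D'Auria and N. Walton. Stability and instability of the MaxWeight policy. arXiv:1909.10825.

[7] J. G. Dai and Y. Wang. Nonexistence of Brownian models for certain multiclass queueing networks. *Queueing Systems* 13, 1993.

[8] J. M. Harrison and R. J. Williams. A multiclass closed queueing network with unconventional heavy traffic behavior. *Annals of Applied Probability* 6, 1996.

[9] H. W. Hethcote, H. W. Stech and P. van den Driessche. Nonlinear oscillations in epidemic models. *SIAM Journal on Applied Mathematics* 40, 1981.

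[10] C. Kipnis and C. Landim. *Scaling Limits of Interacting Particle Systems*. Springer, 1999.

[11] F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.

[12] J. F. C. Kingman. The single server queue in heavy traffic. *Proceedings of the Cambridge Philosophical Society* 57, 1961.

[13] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability* 18, 1990.

[14] O. Perry and W. Whitt. A switching fluid limit of a stochastic network under a state-space-collapse inducing control with chattering. arXiv:1407.7053.

[15] J. A. Sanders, F. Verhulst and J. Murdock. *Averaging Methods in Nonlinear Dynamical Systems*, 2nd edition. Springer, 2007.

[16] R. Serfozo. *Introduction to Stochastic Networks*. Springer, 1999.

[17] M. Vlasiou, J. Zhang, B. Zwart and R. van der Mei. Separation of timescales in a two-layered network. *Proceedings of the 24th International Teletraffic Congress*, 2012.

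[18] W. Whitt. Large fluctuations in a deterministic multiclass network of queues. *Management Science* 39, 1993.

[19] W. Whitt. *Stochastic-Process Limits*. Springer, 2002.

[20] R. J. Williams. Diffusion approximations for open multiclass queueing networks: sufficient conditions involving state space collapse. *Queueing Systems* 30, 1998.
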